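\documentclass{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\Abu}{A_{\mathbf{u}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\fdan}{f^\delta_{\alpha,N}}
\newcommand{\gdan}{\mathbf{g}^\delta_N}
\newcommand{\wtR}{\widetilde{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title[A short proof of the rates for shearlet-based regularization]{A short proof of the convergence rates for shearlet-based regularization in statistical inverse learning}
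\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bubba and Ratti established convergence rates, in the expected symmetric Bregman distance, for randomly sampled linear inverse problems regularized by the $\ell^p$-norm of the shearlet coefficients, with $p\in(1,2)$ and under a non-negativity constraint.

We give a short, self-contained proof of their theorem. A monotonicity argument bounds the error by a bias term plus a Bregman distance in $\ell^q$, the dual of $\ell^p$, between an i.i.d.\ sum and its mean. The expectation of this distance is estimated by leaving out one summand. No a priori bound, convex conjugate, Xu--Roach inequality or concentration inequality is used. The proof also dispenses with the summability assumption on the forward operator, and requires only a finite $q$-th moment of the noise.
\end{abstract}

\maketitle

\section{Introduction}

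In many imaging problems an object $f^\dag$ is seen only through a linear operator $A$, and the function $Af^\dag$ is in turn seen only at finitely many random points, with noise. X-ray tomography with randomly drawn angles is a typical case. The resulting task reads:
\begin{gather*}
\textbf{(statistical inverse learning problem)}\\
\textit{estimate } f^\dag \textit{ from the pairs } \big(u_n,\ (Af^\dag)(u_n)+\delta\epsilon_n\big),\quad n=1,\dots,N.
\end{gather*}
A standard estimator $\fdan$ minimizes the empirical squared misfit plus $\alpha$ times a convex penalty. One then asks how fast $\fdan$ approaches $f^\dag$ when $\alpha$ is tuned to the sample size $N$ and to the noise level $\delta$.

Bubba and Ratti~\cite{BR} answered this question for the $p$-th power of a weighted $\ell^p$-norm of the shearlet coefficients, $1<p<2$, restricted to non-negative functions. Their main result~\cite[theorem 4.4]{BR} states that, under a source condition, the expected symmetric Bregman distance is $O((\delta^2/N)^{1/3})$ if $\delta N\to\infty$ and $\delta^2/N\to0$, and $O(N^{-1})$ if $\delta N$ stays bounded. The purpose of this paper is to derive that theorem from first principles by a much shorter argument.

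\subsection{Related research}
\label{ssec:related}
In Hilbert spaces, minimax rates for statistical inverse learning are due to Blanchard and M\"ucke~\cite{BM}. Convex $p$-homogeneous penalties were treated by Bubba, Burger, Helin and Ratti~\cite{BBHR}, who built on the analysis of large noise in~\cite{BHK}; see~\cite{AHM} for a survey.

The proof in~\cite{BR} extends the one in~\cite{BBHR}, and these two papers are the closest to ours. In the numbering of the arXiv version of~\cite{BR}, it starts from an a priori bound on the estimator (proposition 3.1), a Fenchel--Young estimate with two free parameters (proposition 3.2) and a consequence of the Xu--Roach inequalities~\cite{XR} (lemma 2.3). These are combined, and the parameters optimized, in theorems 2.4 and 2.5. The hypotheses of the latter are then checked by bounding the conjugate of the penalty (proposition 4.1) and by integrating two Hoeffding inequalities (propositions 4.2 and 4.3).

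Later work has mostly addressed other settings. The rates were carried over to cylindrical shearlets and dynamic problems in~\cite{BHLR}. The $\ell^1$ penalty is analyzed in~\cite{ABHR} under variational source conditions and a bound on the effective dimension. Joseph and Rajan~\cite{JR1,JR2} consider more general Banach spaces, for bounded scalar data and with an assumed decay of the approximation error. We know of no earlier simplification of the proof in~\cite{BR}.

The tools used below have classical origins.
\begin{itemize}
\item Testing the optimality condition with the error and completing a square with the source element goes back to~\cite{BO,BRH}. Sampling the source element at the design points is taken from~\cite{BBHR}. The treatment of the constraint and the use of the reconstruction operator follow~\cite{BR}.
\item Lemma~\ref{lem:young} is a Young inequality for Bregman distances. Inequalities of this kind are known consequences of the three-point identity~\cite{CT}; compare~\cite[lemma 3.2]{OLT}.
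\item For $s=0$, lemma~\ref{lem:loo} is the i.i.d.\ case of Rio's form of the Marcinkiewicz--Zygmund inequality~\cite{Rio}. Differentiating along one summand is a familiar way to prove such bounds (see also~\cite{DM,Pinelis}), and the leave-one-out identity is the usual first step of Stein's method~\cite{Stein}.
\end{itemize}
These references are given for credit only, and none of their results is invoked in the proofs.

\subsection{Contribution of this paper}
\begin{itemize}
\item In theorem~\ref{thm:main} we prove~\cite[theorem 4.4]{BR} in both noise regimes. The simplification comes from never estimating the norm of $\fdan$ or of $\fdan-f^\dag$. We compare the error directly with a Bregman distance in the dual sequence space, which does not involve the estimator and has the right form for a leave-one-out argument.
\item The same proof gives an explicit bound for all $N$, $\alpha$ and $\delta$, under weaker hypotheses. Assumption (S2) of~\cite{BR} is dropped, and one finite moment replaces the Bernstein condition on the noise.
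\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:setting} fixes the assumptions. The deterministic half of the proof is in section~\ref{sec:det}. The probabilistic half, together with the theorem, is in section~\ref{sec:random}. Section~\ref{sec:discussion} comments on the hypotheses and on the limit $p\to1$. The appendix recalls why the estimator is well defined, and shows that the reconstruction operator can be avoided.

\section{Setting the stage}
\label{sec:setting}

\subsection{Notations and assumptions}
All spaces are real. Fix $1<p<2$, let $q=p/(p-1)>2$, and write $\ell^r=\ell^r(\Lambda)$ for a countable set $\Lambda$. Brackets without a subscript denote duality pairings; for sequences, $\ip{a}{b}=\sum_\lambda a_\lambda b_\lambda$. The signed power $a^{[r]}$ has entries $\sign(a_\lambda)|a_\lambda|^r$. Since $(p-1)(q-1)=1$, the map $a\mapsto a^{[p-1]}$ is a bijection from $\ell^p$ to $\ell^q$, with inverse $y\mapsto y^{[q-1]}$.

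Let $X$ be a Banach space such that:
\begin{itemize}
\item[(F1)] $\norm{f}_X=\norm{Mf}_p$ for a linear map $M\colon X\to\ell^p$;
\item[(F2)] $TM=\mathrm{Id}_X$ for a bounded linear map $T\colon\ell^p\to X$.
\end{itemize}
Let $U\subset\R^d$, let $V$ be a Hilbert space, and let $A$ map $X$ linearly to functions from $U$ to $V$. With $A_uf=(Af)(u)$, we assume:
\begin{itemize}
\item[(A1)] $\norm{A_uf}_V\le\kappa\norm{f}_X$ for some $\kappa$ and all $u\in U$, $f\in X$;
\item[(A2)] $u\mapsto A_uf$ is measurable for each $f\in X$.
\end{itemize}
Measurability of $V$-valued maps is meant in the strong sense. The pairs $(u_n,\epsilon_n)\in U\times V$ are i.i.d., $u_n$ has law $\mu$, and
\begin{itemize}
\item[(N)] $\epsilon_n$ is centered, independent of $u_n$, and $\sigma:=(\E\norm{\epsilon_n}_V^q)^{1/q}<\infty$.
\end{itemize}
The space $V_N$ is $V^N$ with the inner product $\frac1N\sum_n\ip{v_n}{\tilde v_n}_V$. We set $\Abu f=(A_{u_n}f)_n$ and $\beps=(\epsilon_n)_n$, so that the data are $\gdan=\Abu f^\dag+\delta\beps$.

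Let $K\subset X$ be a convex set containing $f^\dag$, and let $R(f)=\frac1p\norm{Mf}_p^p$. For $\alpha>0$ the estimator is
\begin{equation}
\label{eq:estimator}
\fdan=\argmin_{f\in K}J(f),\qquad J(f)=\frac12\norm{\Abu f-\gdan}_{V_N}^2+\alpha R(f).
\end{equation}
It exists, and is unique and measurable, whenever $K$ is closed (appendix~\ref{app:exist}). Closedness plays no other role.

Termwise differentiation gives $\ip{\nabla R(f)}{h}=\ip{(Mf)^{[p-1]}}{Mh}$. For $r\in\{p,q\}$, the symmetric Bregman distance on $\ell^r$ is
\[
D_r(a,b)=\ip{a^{[r-1]}-b^{[r-1]}}{a-b}.
\]
Let $\wtR=R+\iota_K$, where $\iota_K$ is the indicator function of $K$. As in~\cite{BR}, the error is measured by selecting the subgradient $0$ of $\iota_K$, that is, by
\[
D_{\wtR}(f,\tilde f)=\ip{\nabla R(f)-\nabla R(\tilde f)}{f-\tilde f}=D_p(Mf,M\tilde f),\qquad f,\tilde f\in K.
\]
Finally, $r^\dag=\nabla R(f^\dag)$ is required to satisfy the source condition $r^\dag=A_\mu^*w$, in the following sense:
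\begin{itemize}
\item[(S1)] there is $w\colon U\to V$ with $W:=\norm{w}_{L^q(\mu;V)}<\infty$ such that
\[
\ip{r^\dag}{f}=\int_U\ip{w(u)}{A_uf}_V\,\mu(du)\qquad\text{for all } f\in X.
\]
\end{itemize}

\subsection{Main example: shearlets}
\label{ssec:shearlets}
In~\cite[section 4]{BR}, $X$ is the shearlet coorbit space $\mathscr{SC}_{p,m}$, or its subspace of functions supported in $[0,1]^2$. It is normed through a shearlet Banach frame $\{\psi_\lambda\}$ with weights $m_\lambda>0$ and reconstruction operator $\mathrm{SH}_\psi^\dag\colon\ell^p_m\to X$. This is (F1)--(F2) with
\[
Mf=\big(m_\lambda\ip{f}{\psi_\lambda}\big)_\lambda,\qquad Tc=\mathrm{SH}_\psi^\dag\big((c_\lambda/m_\lambda)_\lambda\big).
\]
(If $\mathrm{SH}_\psi^\dag$ does not respect the support condition, appendix~\ref{app:noT} applies instead.) The constraint set is $K=\{f\in X: f\ge0\text{ a.e.}\}$. The source element in~\cite{BR} is bounded, so (S1) holds. The noise there satisfies
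\begin{equation}
\label{eq:bernstein}
\E\norm{\epsilon_n}_V^l<\tfrac12\,l!\,\Sigma^{l-2}\qquad\text{for all } l\ge2,
\end{equation}
so (N) holds. The hypotheses of~\cite[theorem 4.4]{BR} therefore imply ours.

\section{Warm-up: a bound for a fixed sample}
\label{sec:det}

We begin with an inequality that relies only on the monotonicity of signed powers.

\begin{lemma}
\label{lem:young}
Let $a,b\in\ell^p$, $z\in\ell^q$ and $s=a^{[p-1]}$. Then
\[
\ip{z}{b-a}\le D_p(b,a)+D_q(s+z,s).
\]
\end{lemma}

\begin{proof}
Write $\phi(x)=x^{[p-1]}$ and let $c=(s+z)^{[q-1]}$, so that $z=\phi(c)-\phi(a)$. The claim is the sum over all coordinates of the scalar inequality
\[
(\phi(c)-\phi(a))(b-a)\le(\phi(b)-\phi(a))(b-a)+(\phi(c)-\phi(a))(c-a).
\]
As $\phi$ is increasing, both terms on the right are non-negative. The left side is positive only if $b$ and $c$ lie on the same side of $a$. In that case it is at most the first term if $c$ is between $a$ and $b$, and at most the second term if $b$ is between $a$ and $c$.
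\end{proof}

Next, we collect the noise and the sampling error of the source condition in a single vector $z\in\ell^q$. Set
\begin{equation}
\label{eq:xi}
v_n=w(u_n)+\frac\delta\alpha\,\epsilon_n,\qquad
\xi_n=\frac2N\,T^*\big(A_{u_n}^*v_n-r^\dag\big),\qquad
z=\sum_{n=1}^N\xi_n,
\end{equation}
and $\bw=(w(u_n))_n\in V_N$. Since $TM=\mathrm{Id}_X$,
\begin{equation}
\label{eq:z}
\frac12\ip{z}{Mh}=\Big\langle\bw+\frac\delta\alpha\,\beps,\ \Abu h\Big\rangle_{V_N}-\ip{r^\dag}{h}\qquad\text{for all } h\in X.
\end{equation}

\begin{proposition}
\label{prop:det}
Let $s=(Mf^\dag)^{[p-1]}$. Then
\[
D_{\wtR}(\fdan,f^\dag)\le\frac\alpha2\norm{\bw}_{V_N}^2+D_q(s+z,s).
\]
\end{proposition}

\begin{proof}
Put $h=\fdan-f^\dag$ and $D=D_{\wtR}(\fdan,f^\dag)<\infty$. The segment from $\fdan$ to $f^\dag$ lies in $K$, so the derivative of $t\mapsto J(\fdan-th)$ at $t=0$ is non-negative:
\[
\ip{\Abu h-\delta\beps}{\Abu h}_{V_N}+\alpha\ip{\nabla R(\fdan)}{h}\le0.
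\]
Here $\ip{\nabla R(\fdan)}{h}=D+\ip{r^\dag}{h}$. Dividing by $\alpha$ and using~\eqref{eq:z}, we get
\[
D\le-\frac1\alpha\norm{\Abu h}_{V_N}^2-\ip{\bw}{\Abu h}_{V_N}+\frac12\ip{z}{Mh}.
\]
By completing the square, the first two terms add up to at most $\frac\alpha4\norm{\bw}_{V_N}^2$. By lemma~\ref{lem:young} with $a=Mf^\dag$ and $b=M\fdan$, the third is at most $\frac12D+\frac12D_q(s+z,s)$. Subtract $\frac12D$ and multiply by $2$.
\end{proof}

\section{Randomness enters the picture}
\label{sec:random}

\subsection{Leaving one summand out}
For a random sequence $y$, write $\tn{y}=(\E\sum_\lambda|y_\lambda|^q)^{1/q}$. This is the $L^q$-norm for the product of the probability measure with the counting measure on $\Lambda$. H\"older's inequality is always applied on this product space, where it also shows that the expectations below converge absolutely.

\begin{lemma}
\label{lem:loo}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ random sequences with centered coordinates, and suppose that $\sqrt{(q-1)N}\,\tn{\xi_1}\le\tau<\infty$. Let $s\in\ell^q$ and $y=s+\sum_n\xi_n$. Then
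\[
\E\,D_q(y,s)\le\tau^2\big(\norm{s}_q+\tau\big)^{q-2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\E\,D_q(y,s)$, $L=\tn{y}$ and $y_t=y-(1-t)\xi_1$ for $t\in[0,1]$. We have $y_0=\E[y\mid\xi_2,\dots,\xi_N]$, so $\tn{y_0}\le L$ by Jensen's inequality. Since $y_t=(1-t)y_0+ty$, also $\tn{y_t}\le L$.

We use in turn that $y-s$ is centered, that the $\xi_n$ are exchangeable, and that $\xi_1$ is centered and independent of $y_0$:
\begin{equation}
\label{eq:loo}
\Delta=\E\ip{y^{[q-1]}}{y-s}=N\,\E\ip{y^{[q-1]}}{\xi_1}=N\,\E\ip{y_1^{[q-1]}-y_0^{[q-1]}}{\xi_1}.
\end{equation}
Apply the fundamental theorem of calculus in each coordinate, and then H\"older's inequality with exponents $\frac q{q-2}$ and $\frac q2$. This gives
\[
\Delta=(q-1)N\int_0^1\E\sum_\lambda|y_{t,\lambda}|^{q-2}\,\xi_{1,\lambda}^2\,dt\le\tau^2L^{q-2}.
\]
It remains to see that $L\le\norm{s}_q+\tau$, and we may assume $L>0$. The first equality in~\eqref{eq:loo} and H\"older's inequality give $\Delta\ge L^q-L^{q-1}\norm{s}_q$. The two bounds on $\Delta$ yield $L(L-\norm{s}_q)\le\tau^2$, which is impossible if $L>\norm{s}_q+\tau$.
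\end{proof}

\subsection{Convergence rates}
The theorem now follows by taking expectations in proposition~\ref{prop:det}. By subsection~\ref{ssec:shearlets}, it contains~\cite[theorem 4.4]{BR}.

\begin{theorem}
\label{thm:main}
Assume {\rm(F1)--(F2)}, {\rm(A1)--(A2)}, {\rm(N)} and {\rm(S1)}, and let $f^\dag\in K$. For all $N\ge1$, $\alpha>0$ and $\delta\ge0$, the estimator~\eqref{eq:estimator} satisfies
\begin{equation}
\label{eq:main}
\E\big[D_{\wtR}(\fdan,f^\dag)\big]\le\frac\alpha2W^2+\tau^2\big(\norm{f^\dag}_X^{p-1}+\tau\big)^{q-2},
\end{equation}
where
\[
\tau=4\kappa\norm{T}\sqrt{\frac{q-1}{N}}\,\Big(W+\frac{\sigma\delta}{\alpha}\Big).
\]
In particular, as $N\to\infty$:
\begin{itemize}
\item if $\delta N\to\infty$ and $\delta^2/N\to0$, the choice $\alpha\simeq(\delta^2/N)^{1/3}$ gives
\[
\E\big[D_{\wtR}(\fdan,f^\dag)\big]\lesssim\Big(\frac{\delta^2}{N}\Big)^{1/3};
\]
\item if $\delta N$ is bounded, the choice $\alpha\simeq N^{-1}$ gives
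\[
\E\big[D_{\wtR}(\fdan,f^\dag)\big]\lesssim N^{-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The sequences $\xi_n$ in~\eqref{eq:xi} are i.i.d. By (S1) and (N),
\begin{equation}
\label{eq:mean}
\E\ip{v_1}{A_{u_1}f}_V=\ip{r^\dag}{f}\qquad\text{for all } f\in X.
\end{equation}
Taking $f=Te_\lambda$, with $e_\lambda$ the unit vectors of $\ell^p$, shows that each coordinate of $\xi_1$ is centered. Moreover, \eqref{eq:mean} and (A1) give $\norm{r^\dag}_{X^*}\le\kappa\,\E\norm{v_1}_V$. Hence, by the triangle inequality,
\begin{equation}
\label{eq:xinorm}
\tn{\xi_1}\le\frac{4\kappa\norm{T}}{N}\big(\E\norm{v_1}_V^q\big)^{1/q}\le\frac{4\kappa\norm{T}}{N}\Big(W+\frac{\sigma\delta}{\alpha}\Big).
\end{equation}
Thus lemma~\ref{lem:loo} applies with the stated $\tau$ and with $s=(Mf^\dag)^{[p-1]}$, for which $\norm{s}_q=\norm{f^\dag}_X^{p-1}$. Since $\E\norm{\bw}_{V_N}^2\le W^2$, proposition~\ref{prop:det} yields~\eqref{eq:main}.

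For the rates, note that $\tau^2\lesssim N^{-1}+\delta^2/(\alpha^2N)$. In the first regime, $\delta^2/(\alpha^2N)\simeq\alpha$ and $N\alpha\simeq(\delta N)^{2/3}\to\infty$. In the second, $N^{-1}\simeq\alpha$ and $\delta/\alpha\simeq\delta N$ is bounded. In both cases $\tau^2\lesssim\alpha\to0$, so the right side of~\eqref{eq:main} is $O(\alpha)$.
\end{proof}

\begin{remark}
If $M$ is a weighted orthonormal wavelet transform and $T=M^{-1}$, theorem~\ref{thm:main} gives the rates for Besov penalties in~\cite[theorem 3.3]{BR}. The unconstrained problem is the case $K=X$.
\end{remark}

\section{Discussion and outlook}
\label{sec:discussion}

Assumption (S2) of~\cite{BR} reads $\sum_\lambda\sup_u\norm{A_uTe_\lambda}_V^q<\infty$ in our notation. It arises there because Hoeffding's inequality is applied to one coordinate at a time, which places the supremum over $u$ inside the sum. It does not follow from the other hypotheses on the operator: for $X=\ell^p(\mathbb N)$, $M=T=\mathrm{Id}$, $V=\ell^2(\mathbb N)$ and $A_uf=f$, (A1)--(A2) hold while (S2) fails.

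Dropping (S2) also shortens the application to X-ray tomography. The semidiscrete Radon transform of~\cite{BR} has finitely many components $\int_\Omega f(x)\rho_i(x,\theta)\,dx$, with bounded continuous kernels $\rho_i$ and $\Omega=[0,1]^2$. If $X$ embeds continuously in $L^1(\Omega)$, as it does in~\cite{BR}, then (A1)--(A2) are immediate and the non-negative cone is closed. The verification of (S2) in~\cite[lemma 4.5]{BR} is no longer needed.

Concerning the noise, the proof of~\cite[proposition 4.3]{BR} uses sub-Gaussian tails, which is more than~\eqref{eq:bernstein} provides. For instance, the density $e^{-2|x|}$ on $\R$ satisfies~\eqref{eq:bernstein} with $\Sigma=1/2$ and is not sub-Gaussian. Theorem~\ref{thm:main} covers every noise allowed by~\eqref{eq:bernstein}, and heavier tails as well.

Finally, \eqref{eq:main} shows how the estimate degenerates as $p\to1$, an issue raised in~\cite[remark 5.1]{BR}. Once $(q-2)\tau\le\norm{f^\dag}_X^{p-1}$, its last term is at most
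\[
\frac{16\,e\,\kappa^2\norm{T}^2\norm{f^\dag}_X^{2-p}}{(p-1)\,N}\Big(W+\frac{\sigma\delta}{\alpha}\Big)^2.
\]
Apart from the norms involved, which themselves depend on $p$, the loss is a single factor $1/(p-1)$. Like the theorem in~\cite{BR}, our result does not include $p=1$, and we make no claim about minimax optimality.

\appendix

\section{Two technical complements}

\subsection{The estimator is well defined}
\label{app:exist}
By (F1), $X$ is isometric to a closed subspace of $\ell^p$, so it is separable and reflexive. The functional $J$ is continuous, strictly convex and coercive. It therefore has exactly one minimizer on each non-empty closed convex set.

Let $K$ be closed and let $B$ be a closed ball meeting $K$. Then $\fdan\in B$ if and only if $\inf_{K\cap B}J=\inf_KJ$. Both infima can be taken over fixed countable dense subsets, so this event is measurable. Closed balls generate the Borel sets of $X$, hence $\fdan$ is measurable.

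\subsection{Doing without the reconstruction operator}
\label{app:noT}
Theorem~\ref{thm:main} remains true without (F2), with $\norm{T}$ replaced by $1$. In particular, it holds on every closed subspace of $\mathscr{SC}_{p,m}$. Indeed, $T$ served only to produce i.i.d.\ centered sequences $\xi_n$ satisfying~\eqref{eq:z} and~\eqref{eq:xinorm}, and these can be obtained as follows.

Let $\nu$ be the law of $(u_1,v_1)$, let $\#$ be the counting measure on $\Lambda$, and put $C=\kappa(\E\norm{v_1}_V^q)^{1/q}$. For simple functions $F\colon U\times V\to X$, consider
\[
MF\longmapsto\int\ip{v}{A_uF(u,v)}_V\,\nu(du,dv).
\]
By (F1), (A1) and H\"older's inequality, this is a linear functional of norm at most $C$ on a subspace of $L^p(\nu\otimes\#)$. By the Hahn--Banach theorem and $L^p$--$L^q$ duality, it is represented by some $\eta\in L^q(\nu\otimes\#)$ of norm at most $C$. Choosing $F=\mathbf 1_Gf$ for arbitrary measurable $G$ shows that, for each $f\in X$,
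\[
\ip{\eta(u,v)}{Mf}=\ip{v}{A_uf}_V\qquad\text{for $\nu$-almost every }(u,v).
\]
Both sides are continuous in $f$ and $X$ is separable, so one null set serves for all $f$. Now set
\[
\xi_n=\frac2N\big(\eta(u_n,v_n)-\E\,\eta(u_1,v_1)\big).
\]
These sequences are i.i.d.\ and centered, and $\tn{\xi_1}\le4C/N$. By~\eqref{eq:mean}, their sum satisfies~\eqref{eq:z} almost surely, as required.

\end{document}
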